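# WHICH SYMMETRIES FORCE STRONG CONVERGENCE OF INERTIAL FORWARD-BACKWARD ALGORITHMS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a real Hilbert space, we consider the inertial forward-backward algorithm for a convex potential $\Theta=\Psi+\Phi$ having minimizers, where $\nabla\Phi$ is $L$-Lipschitz and the step size is at most $1/L$. The inertial coefficients $\alpha_k\in[0,1]$ are subject to the strict condition of Attouch and Cabot. This allows constant coefficients below $1$, and $\alpha_k=\frac{k-1}{k+\alpha-1}$ with $\alpha>3$, but not Nesterov's critical choice. The iterates are then known to converge weakly, and strongly if $\Theta$ is even. We determine all groups $G$ of linear isometries that can replace $\{I,-I\}$ in this statement. Invariance under $G$ forces strong convergence if and only if $G$ has no *ladder*. This is a sequence of unit vectors $e_n$ with asymptotically orthogonal orbits, whose correlations $\langle e_n,ge_n\rangle$ are asymptotically nonnegative and nondecreasing in $n$, uniformly in $g$. The same criterion holds for the steepest descent. A compact group forces strong convergence exactly when its fixed space is finite dimensional. On $L^2(\mathbb R^d)$, invariance under measure-preserving maps is enough, whereas invariance under rigid motions is not. A countable group is amenable if and only if each of its orthogonal representations with a spectral gap forces strong convergence.

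**Key words.** Inertial forward-backward algorithms; invariant convex functions; orthogonal representations; steepest descent; strong convergence.

**AMS subject classification.** 49M37, 65K05, 90C25, 47H20, 22D10

## 1. Introduction

Throughout, $\mathcal H$ denotes a real Hilbert space. By an isometry we mean a surjective linear isometry of $\mathcal H$.

### 1.1. Problem statement

We study the algorithm

$$(IFB)\qquad\begin{cases}y_k=x_k+\alpha_k(x_k-x_{k-1})\\ x_{k+1}=\operatorname{prox}_{s\Psi}(y_k-s\nabla\Phi(y_k)),\end{cases}$$

started from $x_0,x_1\in\mathcal H$, in the setting of Attouch and Cabot [2]:

$$(H)\quad\begin{cases}\Psi:\mathcal H\to\mathbb R\cup\{+\infty\}\text{ is proper, convex and lower semicontinuous;}\\ \Phi:\mathcal H\to\mathbb R\text{ is convex, }\nabla\Phi\text{ is }L\text{-Lipschitz, and }0<s\le 1/L;\\ \text{the set }S\text{ of minimizers of }\Theta=\Psi+\Phi\text{ is nonempty.}\end{cases}$$

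Their analysis rests on the numbers $t_k=1+\sum_{i\ge k}\prod_{j=k}^i\alpha_j$. We collect their conditions $(K_0)$ and $(K_1^+)$, together with $\alpha_k\le1$, in one assumption:

$$(K)\quad\begin{cases}\alpha_k\in[0,1]\text{ and }t_k<+\infty\text{ for all }k\ge1;\\ \text{for some }\mu<1,\quad t_{k+1}^2-t_k^2\le\mu\,t_{k+1}\text{ for all }k\ge1.\end{cases}$$

It holds for constant coefficients in $[0,1[$, and for $\alpha_k=\frac{k-1}{k+\alpha-1}$ with $\alpha>3$.

Under $(H)$ and $(K)$ the iterates converge weakly to a minimizer. They converge strongly if $\Theta$ is even [2, Theorems 10 and 11]. Evenness is invariance under the group $\{I,-I\}$, and many convex potentials have other symmetries: permutations, translations, rotations, or changes of orthonormal basis. Given a group $G$ of isometries, call $\Theta$ *$G$-invariant* if $\Theta\circ g=\Theta$ for all $g\in G$. We ask:

*For which groups $G$ does $G$-invariance of $\Theta$ force the iterates to converge strongly?*

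Only the sum $\Theta$ is required to be invariant, not $\Phi$ and $\Psi$ separately.

### 1.2. Historical perspective

Bruck [10] proved that the steepest descent trajectories of an even convex function converge strongly. His argument was carried over to the proximal algorithm by Brézis and Lions [9], to the heavy ball system by Alvarez [1], to vanishing damping in [3], and to $(IFB)$ in [2]. Evenness has also been relaxed to inequalities such as $\Theta(-ax)\le\Theta(x)$ with $a>0$, see Okochi [20]. All these results compare $x$ with a negative multiple of $x$. We know of no earlier classification of the symmetry groups that give strong convergence, even for the steepest descent.

Without additional structure, strong convergence can fail. This was shown by Baillon [4] for the steepest descent, by Güler [14] for the proximal algorithm, and recently in [12] for FISTA with general nonnegative inertial coefficients. The case $G=\{I\}$ of our negative result is therefore not new. Its underlying picture, a path turning slowly through successive coordinate planes, comes from Genel and Lindenstrauss [13] and Hundal [15]. We find exactly when such a path is compatible with a prescribed group.

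For Nesterov's critical coefficients, weak convergence was obtained in [7, 16], and strong convergence for affinely constrained quadratic problems in [5]. These coefficients do not satisfy $(K)$, and we make no claim about them.

### 1.3. Links with dynamical systems

The role of symmetry is easiest to see on the steepest descent

$$(SD)\qquad \dot u(t)+\partial\Theta(u(t))\ni0 .$$

Let $\Theta$ be $G$-invariant and let $g\in G$. First, since $\Theta(gu(T))=\Theta(u(T))$, the distance from $u(t)$ to $gu(T)$ is nonincreasing up to time $T$. Bruck's proof uses this with $g=-I$. Second, $gu$ is another trajectory, so $\|u(t)-gu(t)\|$ is nonincreasing.

The second argument is unavailable for $(IFB)$. The inertial iteration is not nonexpansive in general, and $(gx_k)$ need not even be generated by the algorithm. We will show that the first property survives up to summable errors, and that it implies an asymptotic form of the second.

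### 1.4. Presentation of the results

These two properties restrict the directions along which compactness can be lost. They lead to the following notion.

**Definition.** A *ladder* for $G$ is a sequence $(e_n)$ of unit vectors for which there is a nonincreasing sequence $\delta_n\to0$ such that, for all $m<n$ and all $g\in G$,

$$|\langle e_m,ge_n\rangle|\le\delta_m, \tag{L1}$$

$$-\delta_m\le\langle e_m,ge_m\rangle\le\langle e_n,ge_n\rangle+\delta_m. \tag{L2}$$

A group containing $-I$ has no ladder. An orthonormal sequence of vectors fixed by $G$ is a ladder.

For a more typical example, let the rigid motions of $\mathbb R^d$ act on $L^2(\mathbb R^d)$, and let $e_n$ be the normalized indicator function of the ball $B(0,n!)$. Then (L1) holds with $\delta_m=(m+1)^{-d/2}$. Condition (L2) holds because the relative overlap of two balls of equal radius, with given centers, is nondecreasing in the radius.

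**Theorem 1.** *Let $G$ be a group of isometries. Fix $L>0$, $s\in\,]0,1/L]$, and a sequence $(\alpha_k)$ satisfying $(K)$. The following are equivalent.*

*(i) Whenever $(H)$ holds and $\Theta$ is $G$-invariant, every sequence generated by $(IFB)$ converges strongly.*

*(ii) Whenever $\Theta$ is proper, convex, lower semicontinuous, $G$-invariant and has a minimizer, every trajectory of $(SD)$ converges strongly.*

*(iii) The group $G$ has no ladder.*

*If $G$ has a ladder, then (i) already fails for a potential with Lipschitz gradient and a unique minimizer, and one can choose either $\Psi=0$ or $\Phi=0$.*

When these conditions hold, we say that $G$ *forces strong convergence*. This property depends neither on $s$ nor on the sequence satisfying $(K)$. The theorem contains the even case, and it shows that rigid motions do not force strong convergence on $L^2(\mathbb R^d)$.

### 1.5. Organization of the paper

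Section 2 derives from the estimates of [2] an inequality that is uniform over the group. Section 3 proves that (iii) implies (i) and (ii), and section 4 proves the converse. Section 5 makes the criterion explicit for several classes of groups. Two technical lemmas are proved in the Appendix.

## 2. Algorithm (IFB) with an invariant potential

Shifting the index by one if necessary, we assume that $\Theta(x_1)<+\infty$. Set

$$\Delta_k=x_k-x_{k-1},\qquad z_k=x_{k-1}+t_k\Delta_k,$$

$$W_k=\Theta(x_k)-\min\Theta+\tfrac1{2s}\|\Delta_k\|^2,\qquad \mathcal E_k(p)=2s\,t_k^2(\Theta(x_k)-\min\Theta)+\|z_k-p\|^2 .$$

The next lemma gathers what we use from [2]: see Lemmas 2 and 5, Propositions 3, 6 and 8, Remark 2, and Theorems 9 and 10 there.

**Lemma 2** (Attouch and Cabot). *Assume $(H)$ and $(K)$.*

*(i) For $k\ge1$ we have $1+\alpha_kt_{k+1}=t_k$ and, for every $p\in\mathcal H$,*
$$\|x_{k+1}-p\|^2\le\|y_k-p\|^2+2s(\Theta(p)-\Theta(x_{k+1})).$$

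*(ii) The sequence $(W_k)$ is nonincreasing, and so is $(\mathcal E_k(p))$ for each $p\in S$.*

*(iii) $\sum_k(t_k+t_{k+1})\|\Delta_k\|^2<+\infty$.*

*(iv) $\Theta(x_k)\to\min\Theta$, $\|z_k-x_k\|\to0$, and $(x_k)$ converges weakly to a point of $S$.*

The corresponding facts for $(SD)$ are classical [8, 10]. If $S\neq\emptyset$, then $\Theta(u(t))$ decreases to $\min\Theta$, the integral $\int_1^{\infty}\|\dot u\|^2$ is finite, $u(t)$ converges weakly, and for every $p$

$$\tfrac{d}{dt}\tfrac12\|u(t)-p\|^2\le\Theta(p)-\Theta(u(t))\quad\text{for a.e. }t. \tag{1}$$

Suppose now that $\Theta$ is $G$-invariant. Then $S$ is $G$-invariant, so its element of least norm is fixed by $G$. Moving the origin to this point preserves the invariance of $\Theta$. We may therefore assume that $0\in S$.

**Definition.** A bounded sequence $(w_k)$ is *$G$-contracted* if there are numbers $\eta_k\ge0$ with $\sum_k\eta_k<+\infty$ such that

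$$\langle w_k-w_{k+1},gw_l\rangle\le\eta_k\qquad\text{for all }l\ge k\text{ and }g\in G. \tag{2}$$

The name refers to the self-contracted curves of [11], along which the distance to any later point decreases. The proof below follows the computation of [2, Theorem 11], with errors made independent of $g$ and $l$.

**Proposition 3.** *Let $\Theta$ be $G$-invariant, with $0\in S$. Under $(H)$ and $(K)$, every sequence generated by $(IFB)$ is $G$-contracted. So is $(u(k+1))_{k\ge0}$ for every trajectory $u$ of $(SD)$.*

*Proof.* Let $R=\sup_k\|x_k\|$ and $\omega_k=\|\Delta_k\|^2+\frac12\|\Delta_{k+1}\|^2$. Define
$$b_1=2R^2,\qquad b_{k+1}=\alpha_kb_k+\omega_k .$$
By Lemma 2(i), $b_k=t_kb_k-t_{k+1}b_{k+1}+t_{k+1}\omega_k$. Lemma 2(iii) then gives $\sum_kb_k<+\infty$.

Fix $l\ge1$ and $g\in G$. Let $p$ be either $gx_l$ or $0$, and put $h_k=\frac12\|x_k-p\|^2$. In both cases $\Theta(p)\le\Theta(x_l)$. For $k<l$, the inequality $W_l\le W_{k+1}$ thus gives
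$$s(\Theta(p)-\Theta(x_{k+1}))\le\tfrac12\|\Delta_{k+1}\|^2 .$$
Combine this with Lemma 2(i) and the identity
$$\tfrac12\|y_k-p\|^2=h_k+\alpha_k(h_k-h_{k-1})+\tfrac12(\alpha_k^2+\alpha_k)\|\Delta_k\|^2 .$$
We get $h_{k+1}-h_k\le\alpha_k(h_k-h_{k-1})+\omega_k$ for $1\le k<l$. Since $h_1-h_0\le b_1$, induction yields $h_{k+1}-h_k\le b_{k+1}$ for $0\le k<l$. Equivalently,

$$\langle x_k-x_{k+1},p\rangle\le c_k:=b_{k+1}+\tfrac12\|x_k\|^2-\tfrac12\|x_{k+1}\|^2 . \tag{3}$$

The choice $p=0$ shows that $c_k\ge0$, and telescoping shows that $\sum_kc_k<+\infty$. The choice $p=gx_l$ gives the required bound for $l>k$. For $l=k$, write $gx_k=gx_{k+1}-g\Delta_{k+1}$. Hence (2) holds with $\eta_k=c_k+\|\Delta_{k+1}\|^2$.

For the sequence $x_k=u(k+1)$, inequality (1) gives (3) with $b_{k+1}=0$. Moreover $\sum_k\|\Delta_k\|^2\le\int_1^\infty\|\dot u\|^2$, so the same conclusion follows. ∎

## 3. Strong convergence in the absence of a ladder

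### 3.1. Extraction of a ladder

We first record three elementary facts.

- A subsequence of a ladder is a ladder.
- If $(e_n)$ is a ladder and the unit vectors $e_n'$ satisfy $\|e_n'-e_n\|\to0$, then $(e_n')$ is a ladder.
- A ladder converges weakly to $0$. Indeed, if $x$ is a weak cluster point, (L1) with $g=I$ gives $|\langle e_m,x\rangle|\le\delta_m$ for all $m$, and hence $\|x\|^2=0$.

**Proposition 4.** *Let $(w_k)$ be a $G$-contracted sequence that converges weakly, but not strongly, to $\bar w$. Then there are indices $k_n\to+\infty$ such that $\|w_{k_n}-\bar w\|$ has a positive limit and the vectors $(w_{k_n}-\bar w)/\|w_{k_n}-\bar w\|$ form a ladder.*

*Proof.* Let $R=\sup_k\|w_k\|$ and $\varepsilon_k=\sum_{i\ge k}\eta_i$. Summing (2), we obtain

$$\langle w_k-w_{k'},gw_l\rangle\le\varepsilon_k\qquad(k\le k'\le l,\ g\in G). \tag{4}$$

Letting $l\to+\infty$ shows that (4) also holds with $\bar w$ in place of $w_l$. Next, applying (2) to both $g$ and $g^{-1}$,
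$$\langle w_k,gw_k\rangle-\langle w_{k+1},gw_{k+1}\rangle=\langle w_k-w_{k+1},\,gw_k+g^{-1}w_{k+1}\rangle\le2\eta_k .$$
Therefore

$$\langle w_k,gw_k\rangle\le\langle w_l,gw_l\rangle+2\varepsilon_k\qquad(k\le l,\ g\in G). \tag{5}$$

Choose $l_1<l_2<\cdots$ so that the weakly null vectors $\xi_n=w_{l_n}-\bar w$ are nonzero and satisfy
$$\|\xi_n\|\to\rho>0,\qquad\sum_{i\ne j}|\langle\xi_i,\xi_j\rangle|\le1 .$$
The average of any $N$ of them, with distinct indices, has norm at most $B/\sqrt N$, where $B^2=4R^2+1$. Set $\gamma_N=\varepsilon_{l_N}+RB/\sqrt N$. This sequence decreases to $0$.

We now compare $\xi_{2N}$ with the average of its $N$ predecessors and with that of its $N$ successors. This is what makes the bounds uniform in $g$.

Let $p=g\bar w$, or $p=gw_{l_n}$ with $n\ge2N$. By (4), $\langle\xi_i-\xi_{2N},p\rangle\le\varepsilon_{l_N}$ for $N\le i<2N$. Averaging over $i$ gives $\langle\xi_{2N},p\rangle\ge-\gamma_N$.

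Let $p=g\bar w$, or $p=gw_{l_n}$ with $n\ge3N$. By (4), $\langle\xi_{2N}-\xi_i,p\rangle\le\varepsilon_{l_N}$ for $2N<i\le3N$. Averaging gives $\langle\xi_{2N},p\rangle\le\gamma_N$.

Since $g\xi_n=gw_{l_n}-g\bar w$, it follows that for every $g\in G$

$$|\langle\xi_{2N},g\bar w\rangle|\le\gamma_N,\qquad\langle\xi_{2N},g\xi_{2N}\rangle\ge-2\gamma_N,\qquad|\langle\xi_{2N},g\xi_n\rangle|\le2\gamma_N\quad(n\ge3N). \tag{6}$$

Finally, take $N'>N$ and expand (5) with $w_k=\bar w+\xi_{2N}$ and $w_l=\bar w+\xi_{2N'}$. The terms $\langle\bar w,g\bar w\rangle$ cancel. Each of the four mixed terms is at most $\gamma_N$ in absolute value, by (6). Hence

$$\langle\xi_{2N},g\xi_{2N}\rangle\le\langle\xi_{2N'},g\xi_{2N'}\rangle+6\gamma_N . \tag{7}$$

Let $N$ run through the powers of $2$. Since $\|\xi_{2N}\|\to\rho$, (6) and (7) show that the vectors $\xi_{2N}/\|\xi_{2N}\|$ form a ladder. ∎

### 3.2. Convergence of the iterates

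**Theorem 5.** *Assume $(H)$ and $(K)$, and let $\Theta$ be $G$-invariant. Let $(x_k)$ be generated by $(IFB)$, with weak limit $\bar x$. Either $x_k\to\bar x$ strongly, or there is a subsequence along which $\|x_k-\bar x\|$ has a positive limit and $(x_k-\bar x)/\|x_k-\bar x\|$ is a ladder. The same alternative holds for the trajectories of $(SD)$.*

*Proof.* Move the origin as in section 2, and apply Propositions 3 and 4. For $(SD)$, note that
$$\sup_{t\in[k,k+1]}\|u(t)-u(k)\|^2\le\int_k^{k+1}\|\dot u\|^2\to0,$$
so strong convergence along the integers implies strong convergence of the trajectory. ∎

This proves that (iii) implies (i) and (ii) in Theorem 1.

## 4. Failure of strong convergence in the presence of a ladder

### 4.1. A path along the ladder

**Proposition 6.** *If $G$ has a ladder, there is a $G$-contracted sequence $(w_j)_{j\ge1}$ such that $w_j\rightharpoonup0$, $\|w_j\|\to1$, and the sets*
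$$C_j=\overline{\operatorname{conv}}\,\{gw_l:\ l\ge j,\ g\in G\}$$
*satisfy $\bigcap_jC_j=\{0\}$.*

*Proof.* Passing to a subsequence of the ladder, assume $\delta_n\le2^{-n}$. Join consecutive terms by the arcs
$$c_n(\theta)=\cos\theta\,e_n+\sin\theta\,e_{n+1},\qquad0\le\theta\le\pi/2 .$$
Fix $g\in G$ and write $\varphi_n=\langle e_n,ge_n\rangle$. For $\theta,\theta'\in[0,\pi/2]$, conditions (L1) and (L2) give

$$\begin{aligned}-\langle c_n'(\theta),gc_n(\theta')\rangle&\le\varphi_n\sin\theta\cos\theta'-\varphi_{n+1}\cos\theta\sin\theta'+2\delta_n\\&\le\varphi_n\sin(\theta-\theta')+3\delta_n\\&\le(\theta-\theta')_++4\delta_n .\end{aligned} \tag{8}$$

For $q>n$ we have

$$-\langle c_n'(\theta),gc_q(\theta')\rangle\le4\delta_n . \tag{9}$$

Indeed, the left side expands into four terms. Each is at most $\delta_n$ by (L1), except for the term $-\varphi_{n+1}\cos\theta\cos\theta'$ that occurs when $q=n+1$. That term is at most $\delta_n$ by (L2).

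Divide the $n$th arc into $2^n$ steps of angle $\tau_n=\pi2^{-n-1}$, and list all division points in order as $w_1,w_2,\dots$. Suppose the step from $w_j$ to $w_{j+1}$ lies on the $n$th arc. Integrating (8) or (9) over this step, we obtain
$$\langle w_j-w_{j+1},gw_l\rangle\le\eta_j:=\tau_n(\tau_n+4\delta_n)\qquad(l\ge j).$$
The sum of the $\eta_j$ equals $\frac\pi2\sum_n(\tau_n+4\delta_n)$, which is finite. So $(w_j)$ is $G$-contracted. Since $e_n\rightharpoonup0$ and $\langle e_n,e_{n+1}\rangle\to0$, we have $w_j\rightharpoonup0$ and $\|w_j\|\to1$.

Each $C_j$ is weakly closed, and so contains $0$. Let $x\in\bigcap_jC_j$. For fixed $m$ and all large $l$, (L1) gives $|\langle g'w_l,ge_m\rangle|\le2\delta_m$ for all $g,g'\in G$. Hence $|\langle x,ge_m\rangle|\le2\delta_m$. It follows that $|\langle x,gw_l\rangle|\le4\delta_n$ whenever $w_l$ lies on the $n$th arc or a later one. Taking closed convex hulls again gives $\|x\|^2\le4\delta_n$ for every $n$, so $x=0$. ∎

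### 4.2. Construction of the potential

We make the iterates approach the nested sets $C_j$ one after another, in the spirit of Moreau's sweeping process [19]. Inertia may cause overshooting, but we do not need to describe it. It is enough to move the reference point of the Lyapunov function from $w_j$ to $w_{j+1}$, at a summable cost.

**Theorem 7.** *Suppose that $G$ has a ladder. Fix $L>0$, $s\in\,]0,1/L]$, a sequence satisfying $(K)$, and one of the following methods:*

- *$(IFB)$ with $(\Phi,\Psi)=(F,0)$;*
- *$(IFB)$ with $(\Phi,\Psi)=(0,F)$;*
- *$(SD)$ with $\Theta=F$.*

*Then there is a $G$-invariant convex function $F:\mathcal H\to\mathbb R$, with $L$-Lipschitz gradient and $\operatorname{argmin}F=\{0\}$, for which this method has a trajectory that does not converge strongly.*

*Proof.* Take $(w_j)$ and $(C_j)$ from Proposition 6, and set $\sigma=1/100$. After discarding finitely many terms, we have $\sum_j\eta_j\le\sigma$ and $\big|\|w_j\|^2-1\big|\le\sigma$ for all $j$. By (2), $\langle w_j-w_{j+1},x\rangle\le\eta_j$ for all $x\in C_j$. Since $2\|w_j-w_{j+1}\|\le5$, every $z\in\mathcal H$ satisfies

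$$\|z-w_{j+1}\|^2\le\|z-w_j\|^2+\|w_{j+1}\|^2-\|w_j\|^2+2\eta_j+5\operatorname{dist}(z,C_j). \tag{10}$$

*Step 1: a family of potentials.* Let $\Lambda$ be the set of nonnegative sequences $\lambda$ with $\sum_j\lambda_j\le L$, equipped with the $\ell^1$ distance. For $\lambda\in\Lambda$ define
$$F_\lambda=\tfrac12\sum_{j\ge1}\lambda_j\operatorname{dist}(\cdot,C_j)^2 .$$
The gradient of $\frac12\operatorname{dist}(\cdot,C_j)^2$ is $1$-Lipschitz and vanishes at $0$. Thus $F_\lambda$ is convex and $G$-invariant, its gradient is $L$-Lipschitz, its minimum is $0$, and

$$|F_\lambda(x)-F_{\lambda'}(x)|\le\tfrac12\|\lambda-\lambda'\|_1\|x\|^2,\qquad\|\nabla F_\lambda(x)-\nabla F_{\lambda'}(x)\|\le\|\lambda-\lambda'\|_1\|x\| . \tag{11}$$

Run the chosen method on $F_\lambda$ from $x_0=x_1=w_1$, or from $u(0)=w_1$. For $(IFB)$, let $z_k(\lambda)$ and $\mathcal E_k(\lambda,p)$ be the quantities of section 2. For $(SD)$, set $z_k(\lambda)=u(k)$ and $\mathcal E_k(\lambda,p)=\|u(k)-p\|^2$. In every case, $\mathcal E_k(\lambda,p)-\|z_k(\lambda)-p\|^2$ is nonnegative and independent of $p$. Furthermore:

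(a) For fixed $k$ and $p$, both $z_k(\lambda)$ and $\mathcal E_k(\lambda,p)$ are continuous in $\lambda$.

(b) If $p$ minimizes $F_\lambda$, then $\mathcal E_k(\lambda,p)$ is nonincreasing in $k$.

(c) If $\lambda_j>0$, then $\operatorname{dist}(z_k(\lambda),C_j)\to0$ as $k\to+\infty$.

Properties (b) and (c) follow from Lemma 2(ii), (iv) and their analogues for $(SD)$. For (a), use (11) and the monotonicity of $\nabla F_\lambda$. Replacing $\lambda$ by $\lambda'$ changes a gradient or proximal step at $y$ by at most $s\|\lambda-\lambda'\|_1\|y\|$, and it changes $u(t)$ by at most $t\|\lambda-\lambda'\|_1\|w_1\|$.

*Step 2: choice of the weights.* Put
$$B_J=\|w_J\|^2-\|w_1\|^2+\sum_{1\le j<J}(2\eta_j+2\sigma2^{-j}),\qquad\text{so that }B_J\le6\sigma .$$
We construct positive weights $\lambda_J$ and indices $k_1<k_2<\cdots$ such that, with $\lambda^J=(\lambda_1,\dots,\lambda_J,0,\dots)$,

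$$\mathcal E_{k_J}(\lambda^J,w_J)\le B_J,\qquad5\operatorname{dist}(z_{k_J}(\lambda^J),C_J)\le\sigma2^{-J}. \tag{12}$$

Take $\lambda_1=L/2$ and $k_1=1$. Since $w_1\in C_1$, the trajectory for $\lambda^1$ is constant, and (12) holds for $J=1$.

Assume (12) at rank $J$. By (a), there is $r_J>0$ such that

$$\|z_{k_J}(\lambda)-z_{k_J}(\lambda^J)\|\le\sigma\quad\text{whenever }\lambda\in\Lambda,\ \|\lambda-\lambda^J\|_1\le r_J . \tag{13}$$

By (10) and (12), $\mathcal E_{k_J}(\lambda^J,w_{J+1})\le B_{J+1}-\sigma2^{-J}$. Using (a) again, choose
$$0<\lambda_{J+1}\le2^{-J-1}\min\{L,r_1,\dots,r_J\}$$
so small that $\mathcal E_{k_J}(\lambda^{J+1},w_{J+1})\le B_{J+1}$. The sets $C_j$ are nested and $w_{J+1}\in C_{J+1}$, so $w_{J+1}$ minimizes $F_{\lambda^{J+1}}$. By (b), the last inequality persists at all later indices. By (c), any sufficiently large $k_{J+1}$ then gives (12) at rank $J+1$.

*Step 3: conclusion.* Let $\lambda=(\lambda_j)_{j\ge1}$ and $F=F_\lambda$. Then $\lambda\in\Lambda$ and $\operatorname{argmin}F=\bigcap_jC_j=\{0\}$. Since $\|\lambda-\lambda^J\|_1\le r_J$, (12) and (13) give

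$$\|z_{k_J}(\lambda)-w_J\|\le\sqrt{6\sigma}+\sigma<\tfrac13\qquad\text{for all }J. \tag{14}$$

Suppose that the trajectory converges strongly to some $x$. Then so does $(z_k(\lambda))$. As $w_J\rightharpoonup0$, (14) implies $\|x\|\le\frac13$, and therefore $\limsup_J\|w_J\|\le\frac23$. This contradicts $\|w_J\|\to1$. ∎

Theorems 5 and 7 together prove Theorem 1.

## 5. Application to special classes of groups

Write $\operatorname{Fix}(G)$ for the space of vectors fixed by $G$. For a ladder $(e_n)$, put $\varphi_n(g)=\langle e_n,ge_n\rangle$. Condition (L2) implies

$$(\varphi_m-\delta_m)_+\le\varphi_n+\delta_n\quad\text{on }G,\qquad m<n. \tag{15}$$

### 5.1. Case of a compact group

**Corollary 8.** *Let $G$ be the image of a strongly continuous orthogonal representation of a compact group, and let $P$ be the orthogonal projection onto $\operatorname{Fix}(G)$.*

*(i) The group $G$ forces strong convergence if and only if $\dim\operatorname{Fix}(G)<+\infty$.*

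*(ii) In any dimension, if $(H)$ and $(K)$ hold and $\Theta$ is $G$-invariant, the iterates $x_k$ converge strongly as soon as $Px_k$ does.*

*Proof.* The operator $P$ is the average of the representation for the Haar probability measure. Let $(e_n)$ be a ladder, and fix $m$ with $\delta_m<1$. The continuous function $(\varphi_m-\delta_m)_+$ is positive at the identity, so its Haar integral $c$ is positive. Integrating (15) gives $\|Pe_n\|^2+\delta_n\ge c$ for $n>m$. Hence no ladder satisfies $\|Pe_n\|\to0$.

Together with Theorem 5, this proves (ii). It also excludes ladders when $P$ has finite rank, because ladders are weakly null. If $P$ has infinite rank, an orthonormal sequence in $\operatorname{Fix}(G)$ is a ladder. ∎

Thus translations force strong convergence on $L^2(\mathbb T^d)$, and rotations do so on $L^2(\mathbb S^d)$, $d\ge1$. So does the group generated by an isometry $U$ with $I+U+U^2=0$.

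**Remark 1.** Evenness in one block of variables does not give strong convergence of that block. Let $(f_n)$ be an orthonormal sequence in a Hilbert space $X$, and let $G$ be generated by $(x,y)\mapsto(x,-y)$ on $X\times X$. Then $(f_n,f_n)/\sqrt2$ is a ladder. The second components of the corresponding $w_J$ are weakly null, with norm $1/\sqrt2>2/3$. By the argument following (14), the second components of the iterates do not converge strongly.

### 5.2. Case of large stabilizers

Let $G_x=\{g\in G:gx=x\}$.

**Corollary 9.** *If $\dim\operatorname{Fix}(G_x)<+\infty$ for all $x$ in a dense subset of $\mathcal H$, then $G$ forces strong convergence. This applies to:*

*(i) permutations of the coordinates of $\ell^2$;*

*(ii) Lebesgue measure-preserving bijections of $\Omega=[0,1]^d$ or $\mathbb R^d$, acting on $L^2(\Omega;\mathbb R^q)$;*

*(iii) orthogonal conjugations, acting on the symmetric Hilbert–Schmidt operators on $\ell^2$.*

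*Proof.* Suppose $(e_n)$ is a ladder. Choose $m$ with $\delta_m\le1/8$, and then $x$ in the dense set with $\|x-e_m\|\le1/4$. For $g\in G_x$ we have $\|ge_m-e_m\|\le1/2$, that is, $\varphi_m(g)\ge7/8$. Hence $\varphi_n\ge3/4$ on $G_x$ for all $n>m$.

Let $p_n$ be the element of least norm of $\overline{\operatorname{conv}}(G_xe_n)$. It lies in the unit ball of $\operatorname{Fix}(G_x)$, and $\langle e_n,p_n\rangle\ge3/4$. This is impossible, since that ball is compact and $e_n\rightharpoonup0$.

In (i), take $x$ finitely supported. A vector fixed by $G_x$ is constant, hence zero, outside the support of $x$.

In (ii), take $x$ with bounded support and constant on the cubes of a dyadic grid. The stabilizer contains the periodic translations within each cube, and the exchanges of cubes where $x$ vanishes. Its fixed vectors are therefore constant on each cube, with one common value outside the support of $x$.

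In (iii), take $x$ of finite rank, with range $E$. A fixed operator commutes with $I_E\oplus V$ for every isometry $V$ of $E^\perp$. It is therefore block diagonal and scalar on $E^\perp$. Being Hilbert–Schmidt, it vanishes on $E^\perp$. ∎

**Remark 2.** For $(SD)$ there is also a direct argument: the trajectory from $x$ stays in $\operatorname{Fix}(G_x)$, and the semigroup is nonexpansive. As explained in section 1.3, this argument does not apply to $(IFB)$.

### 5.3. Case of a countable group

Let $G$ be countable. Call a vector $v$ *mixing* if, for all $x\in\mathcal H$ and $\varepsilon>0$, only finitely many $g\in G$ satisfy $|\langle x,gv\rangle|>\varepsilon$. For such vectors, a pointwise sign condition is enough to produce a ladder. The proof is in section 6.2.

**Lemma 10.** *Let $G$ be countable, and let $(v_i)$ be a weakly null sequence of mixing unit vectors. If $\langle v_i,gv_i\rangle$ has a nonnegative limit for each $g\in G$, then $G$ has a ladder.*

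When all vectors are mixing, the exact substitute for $-I$ is an average of symmetries that is negative definite up to finitely many dimensions.

**Corollary 11.** *Let $G$ be countable, and suppose that every vector is mixing. Then $G$ forces strong convergence if and only if there are $A\in\operatorname{conv}G$, $c>0$ and a closed subspace $V$ of finite codimension such that*

$$\langle Ax,x\rangle\le-c\|x\|^2\qquad\text{for all }x\in V. \tag{16}$$

*Proof.* A ladder satisfies $\operatorname{dist}(e_n,V)\to0$ and $\langle Ae_n,e_n\rangle\ge-\delta_n$. So (16) excludes ladders.

Conversely, suppose that (16) never holds. Let $\mathcal P\subset\mathbb R^G$ be the set of pointwise limits of the functions $g\mapsto\langle v_i,gv_i\rangle$, where $(v_i)$ is a weakly null sequence of unit vectors. By Lemma 14, $\mathcal P$ is convex and compact.

For any $A=\sum a_gg\in\operatorname{conv}G$, we can inductively choose orthonormal vectors with $\langle Av_i,v_i\rangle>-1/i$. A subsequence yields $\varphi\in\mathcal P$ with $\sum a_g\varphi(g)\ge0$.

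If $\mathcal P$ were disjoint from the closed cone $\mathbb R_+^G$, strict separation would provide a nonzero, finitely supported $a\ge0$ with $\sum a_g\varphi(g)<0$ on all of $\mathcal P$. After normalizing $a$, this contradicts the preceding paragraph. So $\mathcal P$ contains a nonnegative function, and Lemma 10 gives a ladder. ∎

Condition (16) is sufficient for every group, but it is not necessary in general. It fails for the permutations of $\ell^2$, as the basis vectors show.

An orthogonal representation $\pi$ of a countable group $\Gamma$ has a *spectral gap* if there are a finite set $\Sigma\subset\Gamma$ and $c>0$ with $\sum_{\gamma\in\Sigma}\|\pi(\gamma)x-x\|^2\ge c\|x\|^2$ for all $x$. We use two classical facts, see [18] and [6, Appendix G]:

- If $\Gamma$ is amenable, every symmetric, finitely supported probability $a$ on $\Gamma$ satisfies $\limsup_Na^{*N}(1)^{1/N}=1$, where $1$ is the identity of $\Gamma$.
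- If $\Gamma$ is not amenable, its regular representation on $\ell^2(\Gamma)$ has a spectral gap.

**Corollary 12.** *A countable group $\Gamma$ is amenable if and only if $\pi(\Gamma)$ forces strong convergence for every orthogonal representation $\pi$ with a spectral gap.*

*Proof.* Let $\Gamma$ be amenable and let $\pi$ have a spectral gap. We may take $\Sigma$ symmetric and nonempty. Let $a$ be the average of the point mass at $1$ and the uniform probability on $\Sigma$. The operator $M=\sum a(\gamma)\pi(\gamma)$ is self-adjoint, and
$$\langle Mx,x\rangle=\|x\|^2-\frac1{4|\Sigma|}\sum_{\gamma\in\Sigma}\|\pi(\gamma)x-x\|^2 .$$
Hence $0\le M\le rI$ for some $r<1$. A ladder would give
$$r^N\ge\langle M^Ne_n,e_n\rangle\ge a^{*N}(1)-\delta_n\qquad\text{for all }n,N .$$
Then $a^{*N}(1)\le r^N$ for all $N$, contradicting amenability.

If $\Gamma$ is not amenable, it is infinite and its regular representation has a spectral gap. Any sequence of distinct basis vectors satisfies the assumptions of Lemma 10, so this representation has a ladder. ∎

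### 5.4. Case of a single isometry

Let $G=\{U^j:j\in\mathbb Z\}$. Denote by $\mathcal H_c$ and $\mathcal H_{ac}$ the continuous and absolutely continuous spectral subspaces of $U$, defined through complexification.

**Corollary 13.** *(i) If $\dim\ker(I-U)<+\infty$ and $1$ is not in the spectrum of $U|_{\mathcal H_c}$, then $G$ forces strong convergence.*

*(ii) If $\dim\ker(I-U)=+\infty$, or if $1$ is in the spectrum of $U|_{\mathcal H_{ac}}$, then it does not.*

*In particular, the condition in (i) is necessary and sufficient when $U$ has no singular continuous spectrum.*

*Proof.* (i) Suppose $(e_n)$ is a ladder, and write $e_n=a_n+f_n$ with $a_n\in\mathcal H_c^\perp$ and $f_n\in\mathcal H_c$. Let $P$ be the projection onto $\ker(I-U)$. By the mean ergodic theorem, the Cesàro mean of $j\mapsto\varphi_n(U^j)$ is $\|Pe_n\|^2$, which tends to $0$. By (15), the sequence $(\varphi_m(U^j)-\delta_m)_+$ has mean zero for each $m$.

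By Wiener's lemma, $|\langle f_m,U^jf_m\rangle|$ has mean zero. So $(\langle a_m,U^ja_m\rangle-\delta_m)_+$ has mean zero too. This sequence is nonnegative and almost periodic, hence identically zero (see [17] for these two classical facts). At $j=0$ we get $\|a_m\|^2\le\delta_m$. Thus $\|e_n-f_n\|\to0$.

Since $I-U$ is invertible on $\mathcal H_c$, the sums $\sum_{j=0}^{N-1}U^j=(I-U^N)(I-U)^{-1}$ are uniformly bounded there. For a sufficiently large fixed $N$ and all $f\in\mathcal H_c$,
$$\sum_{|j|<N}\Big(1-\frac{|j|}N\Big)\langle f,U^jf\rangle=\frac1N\Big\|\sum_{j=0}^{N-1}U^jf\Big\|^2\le\frac12\|f\|^2 .$$
Take $f=f_n$ and let $n\to+\infty$. By (L2), the left side has lower limit at least $1$, while the right side tends to $1/2$. This is a contradiction.

(ii) In the first case, take an orthonormal sequence of fixed vectors. In the second, $I-U$ is normal and not invertible on $\mathcal H_{ac}$, so there are unit vectors $v_i\in\mathcal H_{ac}$ with $\|Uv_i-v_i\|\to0$. They are weakly null, because $\mathcal H_{ac}$ contains no nonzero fixed vector. They are mixing by the Riemann–Lebesgue lemma, and $\langle v_i,U^jv_i\rangle\to1$ for each $j$. Lemma 10 applies. ∎

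**Remark 3.** The restriction in the last assertion is needed. Let $A_n$ be the union of the closed intervals of length $6\pi/(n+1)!$ centered at the odd multiples of $\pi/n!$. For $n\ge3$, each of them contains two disjoint intervals of $A_{n+1}$. So the set $\{\theta:e^{in!\theta}\to-1\}$ contains a Cantor set in every interval, and it carries an atomless probability $\nu$ with full support on the circle.

Let $U$ be multiplication by $e^{i\theta}$ on $L^2(\nu;\mathbb C)$, viewed as a real space. Like the bilateral shift, it has purely continuous spectrum equal to the whole circle. But $U^{n!}\to-I$ strongly, so $U$ has no ladder, whereas the shift has one.

The table collects the main examples, under $(H)$ and $(K)$.

| Space | Group | Forces strong convergence? |
|---|---|---|
| any | $\{I,-I\}$ | yes [2, 10] |
| any | compact | iff $\dim\operatorname{Fix}(G)<+\infty$ |
| $L^2(\mathbb T^d)$ | translations | yes |
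| $L^2(\mathbb R^d)$ | rigid motions | no |
| $L^2(\mathbb R^d)$ | measure-preserving bijections | yes |
| $\ell^2(\mathbb Z)$ | shifts | no |
| $\ell^2(\mathbb Z)$ | permutations | yes |
| symmetric Hilbert–Schmidt operators | orthogonal conjugations | yes |

## 6. Appendix

### 6.1. An auxiliary result

**Lemma 14.** *If $G$ is countable, the set $\mathcal P$ defined in the proof of Corollary 11 is convex and compact for pointwise convergence.*

*Proof.* The set $\mathcal P$ lies in the compact metrizable space $[-1,1]^G$. Countably many weakly null sequences lie in a separable subspace, on whose unit ball the weak topology is metrizable. A diagonal choice therefore shows that $\mathcal P$ is closed.

Let $(v_i)$ and $(v_i')$ define $\varphi,\varphi'\in\mathcal P$, and let $\theta\in[0,1]$. Replacing $(v_i')$ by a subsequence, we can arrange that $\langle v_i,gv_i'\rangle\to0$ for each $g\in G$. The vectors $\sqrt\theta\,v_i+\sqrt{1-\theta}\,v_i'$ are weakly null and their norms tend to $1$. After normalization they define $\theta\varphi+(1-\theta)\varphi'$. ∎

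### 6.2. Proof of Lemma 10

Let $\varphi(g)=\lim_i\langle v_i,gv_i\rangle\ge0$. We alternately select the terms of a subsequence, still denoted $(v_i)_{i\ge1}$, and finite symmetric sets $\{I\}=\Sigma_0\subset\Sigma_1\subset\cdots$ with union $G$.

Given $\Sigma_{i-1}$, weak convergence and the definition of $\varphi$ let us choose $v_i$ so that

$$|\langle v_i,gv_i\rangle-\varphi(g)|\le4^{-i},\qquad|\langle v_j,gv_i\rangle|\le4^{-i}\qquad(j<i,\ g\in\Sigma_{i-1}). \tag{17}$$

Since $v_i$ is mixing, we can then choose $\Sigma_i$ so that

$$|\langle v_j,gv_i\rangle|\le4^{-i}\qquad(j\le i,\ g\notin\Sigma_i). \tag{18}$$

Fix $g\in G$, and let $r=r(g)$ be the least index with $g\in\Sigma_r$. By (17), (18) and the symmetry of the sets $\Sigma_i$, whenever $\max(i,j)\ne r$ we have

$$\big|\langle v_i,gv_j\rangle-\varphi(g)\mathbf 1_{\{i=j>r\}}\big|\le4^{-\max(i,j)} . \tag{19}$$

The remaining entries lie in one row and one column, and averaging makes them negligible. Set
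$$I_n=\{2^n,\dots,2^{n+1}-1\},\qquad e_n=2^{-n/2}\sum_{i\in I_n}v_i .$$
By (19) with $g=I$, we have $\|e_n\|\to1$, and every partial sum of the expression defining $e_n$ has norm at most $2$.

Expand $\langle e_m,ge_n\rangle$ for $m\le n$. The pairs $(i,j)$ with $i=r\ge j$, if there are any, contribute $2^{-m/2}\langle v_r,gy\rangle$, where $y$ is a partial sum of $e_n$. The pairs with $j=r>i$ are treated in the same way. Together they contribute at most $4\cdot2^{-m/2}$ in absolute value. Applying (19) to all other pairs gives

$$\big|\langle e_m,ge_n\rangle-\mathbf 1_{\{m=n\}}\,\theta_n(g)\varphi(g)\big|\le4\cdot2^{-m/2}+\sum_{i\ge2^m}(2i-1)4^{-i},$$

where $\theta_n(g)$ is the proportion of indices in $I_n$ that exceed $r(g)$. The right side is independent of $g$ and $n$, and tends to $0$ as $m\to+\infty$. The numbers $\theta_n(g)\varphi(g)$ are nonnegative and nondecreasing in $n$. Hence $(e_n/\|e_n\|)$ is a ladder. ∎
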